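# Optimal input signal distribution and log-log growth of capacity for the sampled nonlinear optical fiber channel with dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear optical fiber channel with distributed white Gaussian noise, sampled at a fixed number $n$ of points, with an arbitrary fixed Hermitian dispersion matrix. We find its capacity up to a vanishing error, together with an asymptotically optimal input distribution, throughout the intermediate power range. Neither the dispersion nor the nonlinear phase shift is assumed small. When the nonlinear phase shift is large, the capacity per sample in this range grows as the double logarithm of the power, with an additive constant that does not depend on the dispersion. This extends the leading-order result of Terekhov, Reznichenko, Kharkov and Turitsyn from the nondispersive channel to dispersive ones. The estimates are not uniform in $n$.

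## I. Introduction

The linear channel with additive white Gaussian noise has capacity $\log(1+\mathrm{SNR})$ per complex sample [1]. In an optical fiber the Kerr effect makes the noise depend on the signal, and no comparable formula is known. The nondispersive fiber is the best understood case, because its samples evolve independently [2]–[4].

Let $\gamma>0$ be the Kerr coefficient, $L$ the fiber length, and $P$ and $QL$ the signal and noise powers per sample. Terekhov, Reznichenko, Kharkov and Turitsyn [5] treated the nondispersive channel in the intermediate range $QL\ll P\ll(\gamma^2L^3Q)^{-1}$. By a path-integral expansion they obtained the optimal input density
$$P_X^{opt}[X]\propto \frac{e^{-\lambda|X|^2}}{\sqrt{1+\gamma^2L^2|X|^4/3}}\tag{1}$$
and showed that the capacity grows as $\log\log(\gamma LP)$ for large $\gamma LP$. The next correction in the noise power was computed in [6].

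For nonzero dispersion, the calculations of the optimal input and mutual information known to us are expansions in the nonlinearity [7], [8] or in the dispersion [9], [10]. They do not reach the log-log regime at fixed dispersion. Outside perturbation theory, the capacity per sample of the sampled model is at most $\log(1+\mathrm{SNR})$ [11]. It is at least $\frac12\log(\mathrm{SNR}/2)+o(1)$ as $P\to\infty$ at fixed noise [12]. Here we determine it in the intermediate range.

We measure distance in units of $L$ and power in units of $(\gamma L)^{-1}$, and put
$$p=\gamma LP,\qquad \varepsilon=\gamma QL^2,\qquad \mathrm{SNR}=p/\varepsilon .$$
The channel sends $X=\psi_0\in\mathbb C^n$ to $Y=\psi_1$, where
$$d\psi_z=b(\psi_z)\,dz+\sqrt{\varepsilon/2}\;dB_z,\qquad b_j(\psi)=i\big(|\psi_j|^2\psi_j+(D\psi)_j\big).\tag{2}$$
Here $B$ is standard Brownian motion in $\mathbb C^n=\mathbb R^{2n}$, and $D$ is a Hermitian matrix, for example the dispersion operator on a periodic time grid. The capacity $\mathcal C$, in nats, is the supremum of $I(X;Y)$ subject to $\mathbb E|X|^2\le np$. The channel of [5] is $n=1$, $D=0$.

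Let $\Phi_x(z,t)$ be the real $2n\times2n$ propagator, from $t$ to $z$, of the noiseless equation linearized about its solution with initial value $x$. Define
$$G_z(x)=\int_0^z\Phi_x(z,t)\Phi_x(z,t)^{T}dt,\qquad m(x)=\frac1{\sqrt{\det G_1(x)}},\qquad Z(\lambda)=\int e^{-\lambda|x|^2}m(x)\,dx .$$

**Theorem.** *Fix $n$ and $D$. For each $p>0$ there is a unique $\lambda=\lambda(p)>0$ for which the density*
$$P^{opt}(x)=e^{-\lambda|x|^2}m(x)/Z(\lambda)$$
*has $\mathbb E|X|^2=np$. Let $p$ and $\varepsilon$ vary in any way such that*
$$\frac\varepsilon p+\frac{\varepsilon p}{\log^2(e+p)}\to0 .\tag{3}$$

1. *The capacity is*
$$\mathcal C=\lambda np+\log Z(\lambda)-n\log(\pi e\varepsilon)+o(1).\tag{4}$$
2. *After conditioning on a suitable set of probability $1-o(1)$, the input $P^{opt}$ meets the power constraint and has mutual information $\mathcal C-o(1)$.*
3. *If also $p\to\infty$, then*
$$\frac{\mathcal C}n=-\log(\gamma QL^2)+\log\log(\gamma LP)+\frac{\log3}2-1+o(1).\tag{5}$$

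Condition (3) contains the intermediate range $\varepsilon\ll p\ll1/\varepsilon$ and exceeds it by a squared logarithm. We give no rate for the remainders, so the finer corrections computed in [5], [6] for $D=0$ are not addressed.

The main difficulty is that samples of nearly equal intensity exchange energy resonantly. Their motion need not be integrable, and linearization in the noise need not be valid. We handle them by an entropy estimate that does not solve the equations of motion.

Several tools are borrowed. The variational step follows [5], and $P^{opt}$ is a tilted Jeffreys prior, as in other asymptotic capacity problems [13]. Upper bounds use the duality method [14]. Appendix A adapts the Lochak–Neishtadt proof of Nekhoroshev stability [15]. The quadratic form in Appendix B is modeled on the hypocoercivity method of Hérau and Villani [16].

Section II gives the conditional entropy estimates. Section III constructs the input and proves the theorem for bounded $p$. Section IV treats $p\to\infty$. These two cases suffice, by passing to subsequences.

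## II. The conditional entropy at large SNR

### A. General properties of the conditional PDF

Constants $c,C>0$ depend only on $n$ and $D$ unless stated otherwise, and $\varepsilon$ is small. *Negligible* means $O(e^{-c/\varepsilon})$. Put $\kappa=\varepsilon/4$.

Given $X=x$, the vector $\psi_z$ has a smooth positive density $f_z$ for $z>0$, and
$$\partial_zf+b\cdot\nabla f=\kappa\Delta f.$$
Let $h(z)$ be its entropy and $J(z)=\mathbb E|\nabla\log f_z(\psi_z)|^2$ its Fisher information. Thus $h(1)=h(Y|x)$.

Since $\psi\cdot b=0$, the process $|\psi_z|$ has the same law as when $b=0$. In particular, $\mathbb E|\psi_z|^2=|x|^2+n\varepsilon z$. Since $\operatorname{div}b=0$, the transposed transition kernel is the kernel for the drift $-b$. The channel is therefore doubly stochastic, and Jensen's inequality gives
$$h(Y)\ge h(X).\tag{6}$$

Apply Girsanov's theorem to the shift $\psi_t\mapsto\psi_t+a(t/z)e$, for a fixed vector $e$, and differentiate at $a=0$. This is done first with $b$ truncated, and the Gaussian tails of $|\psi|$ allow the truncation to be removed. It gives Bismut's formula
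$$e\cdot\nabla\log f_z(\psi_z)=-\frac{\sqrt{2/\varepsilon}}{z}\;\mathbb E\Big[\int_0^z\big(e-t\nabla b(\psi_t)e\big)\cdot dB_t\,\Big|\,\psi_z\Big].$$
Consequently, for $q\ge2$,
$$\mathbb E|\nabla\log f_z|^q\le C_q\big[(1+|x|^2)/\sqrt{\varepsilon z}\big]^q.\tag{7}$$

Integration by parts with radial cutoffs, which $b\cdot\nabla$ annihilates, gives $h'=\kappa J$. Stam's inequality [17] states that $e^{h/n}J\ge4\pi en$. Hence
$$h'(z)=\kappa J(z),\qquad h(z)\ge n\log(\pi e\varepsilon z),\tag{8}$$
which recovers the entropy bound of [11].

*Localization.* Let $|x|\le1/\varepsilon$ and $z\ge1/4$. Morrey's inequality for $f_z^{1/q}$ with $q>2n$, together with (7), gives $\sup f_z\le\varepsilon^{-C}$. With the moment bound this yields $\mathbb E\log^2f_z\le\varepsilon^{-C}$.

By Cauchy–Schwarz, an event of negligible probability then contributes negligibly to the entropy, and to Fisher-type integrals with weights bounded by powers of $1/\varepsilon$. In particular, if a smooth cutoff $\zeta(\psi_z)$ equals 1 outside such an event, we may replace $f_z$ by the normalized density $\zeta^2f_z$.

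**Lemma 1.** *If random vectors with bounded second moments and bounded Fisher information converge in law to a nondegenerate Gaussian vector, their entropies converge to its entropy. Some coordinates may range over circles, represented by centered intervals, whose lengths tend to infinity.*

*Proof.* The square roots of the densities are bounded in $H^1$. By the Sobolev and Rellich theorems, the densities are bounded in $L^{1+c}$ and converge locally in $L^{1+c}$, for some $c>0$. So the entropy integrals converge on balls. Outside a large ball, the positive part of $f\log f$ has uniformly small integral by tightness and the $L^{1+c}$ bound. The negative part does so by the second-moment bound. ∎

### B. Bounded inputs

**Lemma 2.** *As $\varepsilon\to0$, uniformly on bounded sets of $x$,*
$$h(Y|x)=n\log(\pi e\varepsilon)-\log m(x)+o(1).\tag{9}$$
*In particular $m\le1$, by (8).*

*Proof.* It suffices to consider a convergent sequence of inputs. Let $\psi^0$ be the noiseless solution. Outside a negligible event, $|\psi_z|\le|x|+1$ for all $z\le1$. Gronwall's inequality then shows that $(\psi_z-\psi_z^0)/\sqrt\varepsilon$ converges in $L^2$, uniformly in $z$, to a Gaussian vector with covariance $G_z/2$. The Gaussian maximum-entropy bound gives "$\le$" in (9).

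Fix $0<t<1/2$. By this upper bound and (8), $\int_{1-t}^1\varepsilon J\,dz$ is bounded. So $\varepsilon J(z_\varepsilon)$ is bounded for some $z_\varepsilon\in[1-t,1]$. Apply Lemma 1 along a subsequence on which $z_\varepsilon$ converges, use $h(1)\ge h(z_\varepsilon)$, and let $t\to0$. ∎

### C. Large inputs

Order the moduli of the components of $\psi$ as $r_{(1)}\ge\dots\ge r_{(n)}$, and set $r_{(n+1)}=0$. Define
$$d_k=r_{(k)}-r_{(k+1)},\qquad \Delta_k=r_{(k)}^2-r_{(k+1)}^2,\qquad \hat d_k=\min(1+d_k,\varepsilon^{-1/2}),$$
$$w(\psi)=\prod_{k=1}^n\frac1{(1+r_{(k)})\,\hat d_k}.$$
Call a point *$K$-separated* if every $d_k\ge K$ and any two of the $\Delta_k$ differ by a factor of at least $K$.

The next three lemmas are proved in Appendices A, B and C.

**Lemma 3.** *For every $x$ there is a closed set $\Omega(x)$ on which*
$$\big||\psi_j|-|x_j|\big|\le C\log^C(3+|x|)\quad\text{for all }j,$$
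*and which the path $(\psi_z)_{z\le1}$ leaves with negligible probability, uniformly in $x$.*

**Lemma 4.** *Let $|x|\le1/\varepsilon$, and let $\operatorname{osc}(x)$ be the oscillation of $\log w$ on $\Omega(x)$. Then*
$$4\int_{3/4}^1\big[-h(z)-\mathbb E\log w(\psi_z)\big]dz\le-n\log\varepsilon+C\log(2+\operatorname{osc}(x)).$$

**Lemma 5.** *Fix $\nu>0$. Let $x$ be $K$-separated with $|x|^2\le K^{1/\nu}$. As $K\to\infty$ and $\varepsilon|x|^2\to0$, uniformly in such $x$,*
$$h(Y|x)=n\log(\pi e\varepsilon)+\sum_j\log\frac{|x_j|^2}{\sqrt3}+o(1).$$

Letting $\varepsilon\to0$ first and comparing with Lemma 2, we obtain for these inputs
$$m(x)=(1+o(1))\prod_j\frac{\sqrt3}{|x_j|^2}.\tag{10}$$
Thus (9) also holds under the hypotheses of Lemma 5.

## III. Optimal input signal distribution at large SNR

We use two bounds on mutual information. Suppose (9) holds uniformly on a bounded set $\mathcal A$. By (6), the input with density proportional to $e^{-\lambda|x|^2}m\,1_{\mathcal A}$ satisfies
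$$I(X;Y)\ge\lambda\mathbb E|X|^2+\log\int_{\mathcal A}e^{-\lambda|x|^2}m\,dx-n\log(\pi e\varepsilon)-o(1).\tag{11}$$
Conversely, let $q$ be any positive integrable function and $0<z\le1$. Data processing and nonnegativity of relative entropy give
$$I(X;Y)\le I(X;\psi_z)\le\log\int q+\mathbb E\big[-h(z)-\log q(\psi_z)\big],\tag{12}$$
where the expectation includes $X$.

### A. The Lagrange multiplier

For small $\lambda$ and $\nu$, put
$$\Lambda=\log(1/\lambda),\qquad K=\lambda^{-\nu},\qquad \mathcal A_{\lambda,\nu}=\{x:\ x\text{ is $K$-separated},\ |x|^2\le(\lambda K)^{-1}\}.$$
This set contains every $x$ whose intensities $|x_j|^2$ lie in $[4K^2,(n\lambda K)^{-1}]$ and differ pairwise by factors of at least $4K$. In the variables $\log|x_j|^2$, these points fill a volume of at least $(1-C\nu-o(1))\Lambda^n$. By (10), as $\lambda\to0$,
$$Z(\lambda)\ge\int_{\mathcal A_{\lambda,\nu}}e^{-\lambda|x|^2}m\,dx\ge(1-C\nu-o(1))(\pi\sqrt3\,\Lambda)^n.\tag{13}$$

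So $Z(\lambda)\to\infty$ as $\lambda\to0$, and the normalized measure escapes every bounded set. Its mean energy $-Z'/Z$ is continuous and strictly decreasing. For $\lambda\ge1$ the mean energy is at most $C/\lambda$, since $m\le1$ everywhere and $m\ge c$ on the unit ball. Hence $\lambda(p)$ exists, is unique, and satisfies $\lambda(p)\le\max(1,C/p)$.

### B. Proof of the theorem for bounded power

Let $p\le p_0$. Then $\lambda=\lambda(p)\ge\lambda(p_0)$, and (3) gives $\varepsilon\to0$ and $\lambda\varepsilon\to0$. Uniformly for such $\lambda$,
$$Z(\lambda)^{-1}\int_{|x|>R}(1+\lambda|x|^2)e^{-\lambda|x|^2}dx\to0\qquad(R\to\infty).\tag{14}$$
Conditioning $P^{opt}$ on $|x|\le R$ lowers its power. Taking $R\to\infty$ slowly in (11) shows that this input attains the right side of (4).

For the converse, fix $R$. Let $\tilde m$ be $m$ transported by the noiseless flow to $z=1$. This flow preserves volume and norm. Choose a continuous $m_R$ with $\tilde m\le m_R\le1$, equal to $\tilde m$ for $|\psi|\le R$ and to 1 for $|\psi|\ge R+1$. Then, uniformly in $x$,
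$$-h(Y|x)-\mathbb E\log m_R(Y)\le-n\log(\pi e\varepsilon)+o(1).$$
For $|x|\le R+2$ this follows from Lemma 2. For $|x|>R+2$ it follows from (8), since $|Y|<R+1$ has negligible probability.

Take $z=1$ and $q=e^{-\lambda|\psi|^2}m_R$ in (12), and then use (14). This proves parts 1 and 2 for bounded $p$.

For $n=1$ and $D=0$, write $u=|x|^2$. In the rotating frame,
$$G_1=\begin{pmatrix}1&u\\u&1+4u^2/3\end{pmatrix},$$
so $m=(1+u^2/3)^{-1/2}$ and $P^{opt}$ reduces to (1).

## IV. The mutual information at large power

### A. Upper bound

**Proposition.** *If $\lambda\to0$ and $\varepsilon=o(\lambda\Lambda^2)$, then, over all inputs of finite power,*
$$\sup\big[I(X;Y)-\lambda\mathbb E|X|^2\big]\le n\log\frac{\sqrt3\,\Lambda}{e\varepsilon}+o(1).\tag{15}$$

*Proof.* Fix a small $\nu$. We divide the inputs into four classes, and let $F_i$ be the supremum in (15) over laws supported in class $i$. If the classes have probabilities $t_i$, then
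$$I(X;Y)\le\sum_i t_i\big[I(X;Y\mid i)-\log t_i\big].$$
The full supremum is therefore at most $\log\sum_ie^{F_i}$.

*Class 1: $|x|^2>\Lambda^2/\lambda$.* By (8) and maximum entropy, $I\le n\log(2\mathbb E|X|^2/\varepsilon)$. Hence $\varepsilon^ne^{F_1}\to0$.

All remaining inputs satisfy $|x|\le1/\varepsilon$. By Lemma 3, we can choose $a=\Lambda^{C}$ so that their amplitudes change by at most $a/10$ on $\Omega(x)$.

*Class 2: $x\in\mathcal A_{\lambda,\nu}$.* Here $\varepsilon|x|^2\le\Lambda^2/K\to0$. Take $z=1$ and
$$q=e^{-\lambda|\psi|^2}\prod_j\frac{\sqrt3}{1+|\psi_j|^2}$$
in (12). Its integral is $(1+o(1))(\pi\sqrt3\Lambda)^n$. Lemmas 3 and 5 give
$$\varepsilon^ne^{F_2}\le(1+o(1))(\sqrt3\Lambda/e)^n.$$

For each of the last two classes, let $\mathcal E$ contain all its sets $\Omega(x)$. Take
$$q=e^{-\lambda|\psi|^2}\,w\,(1_{\mathcal E}+\Lambda^{-1})$$
and average (12) over $z\in[3/4,1]$. Lemma 4 gives
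$$\varepsilon^ne^{F_i}\le C\sup_x(2+\operatorname{osc}(x))^C\int q,\tag{16}$$
where the supremum is over the class. After integrating over phases and summing over orderings, the measure $e^{-\lambda|\psi|^2}w\,d\psi$ is at most
$$C\prod_k\Big(\frac1{1+d_k}+\sqrt\varepsilon\Big)e^{-\lambda d_k^2}\,\mathrm d d_k .$$
Each factor has mass $O(\Lambda)$. Its $\sqrt\varepsilon$ part has mass $O(\sqrt{\varepsilon/\lambda})=o(\Lambda)$.

*Class 3: remaining inputs with some $d_k<a$.* Here $\operatorname{osc}(x)\le C\log\Lambda$, and we can take $\mathcal E=\{\min_kd_k\le2a\}$. Since $\sqrt\varepsilon\,a\to0$, we have $\int q\le C\Lambda^{n-1}\log\Lambda$. Thus $\varepsilon^ne^{F_3}=o(\Lambda^n)$.

*Class 4: all other inputs.* On $\Omega(x)$, each gap and each amplitude differs from its value at $x$ by a factor of at most 2. So $\operatorname{osc}(x)\le C$. We can take for $\mathcal E$ the set where at least one of the following holds:

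- some $d_k\le2K$;
- some $d_k\ge c(\lambda K)^{-1/2}$;
- $|\log(\Delta_k/\Delta_l)|\le\log(16K)$ for some $k<l$.

In the last case, fix all gaps except $d_k$. Then $\Delta_l$ is fixed and $\partial\log\Delta_k/\partial\log d_k\ge1$, so $\log d_k$ lies in an interval of length at most $2\log(16K)$. In each of the three cases, therefore, one factor has mass at most $(C\nu+o(1))\Lambda$. By (16),
$$\varepsilon^ne^{F_4}\le(C\nu+o(1))\Lambda^n,$$
with $C$ independent of $\nu$.

Add the four bounds and let $\nu\to0$. ∎

### B. Proof of the theorem for growing power

For each small $\lambda$, choose a ball carrying a fraction $1-\lambda$ of $Z(\lambda)$. Then choose $\varepsilon\le\lambda$ so small that the error in (9) on this ball is at most $\lambda$. Comparing (11) with (15) bounds $Z$ from above. Together with (13), this gives
$$Z(\lambda)=(1+o(1))\big(\pi\sqrt3\log(1/\lambda)\big)^n\qquad(\lambda\to0).\tag{17}$$

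Now let $p\to\infty$, so that $\lambda=\lambda(p)\to0$. Convexity of $\log Z$ and (17) give
$$\lambda np\le2\log\frac{Z(\lambda/2)}{Z(\lambda)}\to0 .$$
In particular, $\log(1/\lambda)\ge\log p$ eventually. Also, $\lambda(p)$ minimizes $\lambda np+\log Z(\lambda)$, and comparison with $1/(p\log p)$ gives $\log(1/\lambda)\le(1+o(1))\log p$. Therefore
$$\lambda np+\log Z(\lambda)=n\log(\pi\sqrt3\log p)+o(1),$$
and (4) is equivalent to (5).

For the upper bound in (5), apply (15) with the multiplier $t/p$. By (3), its hypothesis holds if $t\to0$ slowly enough.

For the lower bound, condition $P^{opt}$ on $\mathcal A_{\lambda(p),\nu}$. On this set $|x|^2\le p^{1-\nu/2}$ for large $p$. The power constraint is therefore met, and $\varepsilon|x|^2\to0$ by (3). So (11) applies. By (13) and (17), the set has probability at least $1-C\nu-o(1)$. Letting $\nu\to0$ slowly completes the proof. ∎

The upper end of (3) is of the right order. For $D=0$, the bound $\mathcal C/n\ge\frac12\log\mathrm{SNR}-O(1)$ of [3] exceeds the right side of (5) by $\frac12\log(\varepsilon p/\log^2p)-O(1)$. Thus (5) fails once $\varepsilon p/\log^2p\to\infty$.

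## V. Conclusion

For a fixed number of samples and a fixed dispersion matrix, the capacity in the intermediate range is determined, up to a vanishing error, by the covariance determinant of the linearized equation. At large nonlinear phase shift, resonant inputs account for a vanishing fraction of the distinguishable signals. This is why the log-log law of [5], including its constant, survives dispersion. Rates of convergence and the limit $n\to\infty$ are left open.

## Appendix

Write $\psi_j=r_je^{i\varphi_j}$ and $u_j=r_j^2$. A prime on a function of $\psi$ denotes its derivative along the noiseless flow. Thus $F'=\{F,H\}$, where
$$H=H_0+\psi^*D\psi,\qquad H_0=\tfrac12\sum_j u_j^2,\qquad\{F,E\}=\sum_j(\partial_{\varphi_j}F\,\partial_{u_j}E-\partial_{u_j}F\,\partial_{\varphi_j}E).$$
Relabel the samples so that $\rho_j=|x_j|$ is nonincreasing, and put $\rho_{n+1}=0$.

### A. Confinement of the amplitudes

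**Groups of comparable amplitude.** Let $\rho_*$ be a large constant. Cut the index list after every $k$ with $\rho_k\ge\rho_*$ and $\rho_k\ge10n\rho_{k+1}$.

The blocks ending at cuts are the *strong groups* $\mathcal G_1,\mathcal G_2,\dots$. If $s_i$ is the least amplitude in $\mathcal G_i$, all its amplitudes lie in $[s_i,(10n)^ns_i]$. The remaining block is the *weak group* $\mathcal G_0$, possibly empty. Its amplitudes are at most $(10n)^n\rho_*$.

We work in the region
$$\mathcal U=\big\{|r_j-\rho_j|<s_i/10\ \ (j\in\mathcal G_i,\ i\ge1),\quad|\psi_{\mathcal G_0}|<|x_{\mathcal G_0}|+\rho_*/10\big\}.$$
There, amplitudes in $\mathcal G_i$ exceed $0.9s_i$, and all later amplitudes are at most $s_i/5$.

Let $\Sigma_i^k$ be the class of functions whose Cartesian derivatives of each order $l\ge0$ are $O(s_i^{k-l})$. In a formula, the name of a class stands for one of its members. Until $\rho_*$ is fixed below, the constants do not depend on it.

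**Lemma 6.** *There is a canonical change of variables $\psi\mapsto v$ on $\mathcal U$ such that, for each strong group $\mathcal G=\mathcal G_i$,*
$$v_{\mathcal G}=\psi_{\mathcal G}+\Sigma_i^{-1},\qquad v_{\mathcal G}'=b_{\mathcal G}(v_{\mathcal G})+\Sigma_i^{-1}.$$
*Here $b_{\mathcal G}$ is the field (2) with $D$ replaced by its $\mathcal G\times\mathcal G$ block. The same holds for the weak group with the class of the last strong group. If there is no strong group, $v=\psi$.*

*Proof.* Take the strong groups in order. Let $\Psi_i$ be the time-one Hamiltonian flow of
$$\chi_i=\sum_{j\in\mathcal G_i}\ \sum_{l\text{ after }\mathcal G_i}2\operatorname{Re}\frac{D_{jl}\bar\psi_j\psi_l}{\sqrt{-1}\,(u_l-u_j)}\in\Sigma_i^0.$$
It involves only $\mathcal G_i$ and later samples, and $\Psi_i-\mathrm{id}\in\Sigma_i^{-1}$. Composition with this flow changes a member of $\Sigma_i^k$ by a member of $\Sigma_i^{k-2}$.

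The bracket $\{H_0,\chi_i\}$ is minus the coupling between $\mathcal G_i$ and the later samples. The quadratic terms of $H$ in these variables lie in $\Sigma_i^2$. Composition with $\Psi_i$ therefore removes that coupling, and leaves a remainder in $\Sigma_i^0$ that depends only on these variables.

Earlier remainders belong to $\Sigma_i^0$ and earlier displacements to $\Sigma_i^{-1}$, since their scales exceed $s_i$. Later steps do not move $\mathcal G_i$. Hamilton's equations after step $i$ give the assertion. ∎

Fix a strong group $\mathcal G$, of size $d$ and scale $s$, and drop the index $i$. Put
$$y_j=|v_j|^2/s,\qquad\vartheta_j=\arg v_j,\qquad V=\frac1s\sum_{j,l\in\mathcal G}D_{jl}\sqrt{y_jy_l}\,e^{i(\vartheta_l-\vartheta_j)}.$$
Then $y_j\in\Sigma^1$, $\nabla\vartheta_j\in\Sigma^{-1}$ and $V\in\Sigma^0$. With $\tilde H=|y|^2/2+V$, Lemma 6 gives
$$y_j'=-s\,\partial_{\vartheta_j}\tilde H+\Sigma^{-1},\qquad\vartheta_j'=s\,\partial_{y_j}\tilde H+\Sigma^{-2}=sy_j+\Sigma^0.\tag{18}$$

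**An almost conserved function.** Let $y^0$ be the initial value of $y$, and put $N=\lceil2\log_2s\rceil$ and $t_0=N^{-3(d+2)}$. Dirichlet's approximation theorem, applied to $t_0y^0/2\pi$, gives $t_*\in[t_0,N^{3d}t_0]$ and $\omega$ with
$$t_*\omega\in2\pi\mathbb Z^d,\qquad|y^0-\omega|\le\Gamma/4,\qquad\Gamma:=\frac{8\pi\sqrt d}{N^3t_*}\in[N^3,CN^{3d+3}].$$

Up to a constant, $\tilde H=\omega\cdot y+E+F$, where $E=|y-\omega|^2/2$ and $F=V$. These functions are analytic on $|y-\omega|<3\Gamma$, $|\operatorname{Im}\vartheta|<2$. There they satisfy $|E|\le C\Gamma^2$, $|F|\le C$ and $\{E,\omega\cdot y\}=0$.

Let $\bar F$ be the average of $F$ along the periodic flow $\vartheta+\omega t$, and set
$$\chi=\frac1{t_*}\int_0^{t_*}t\,(F-\bar F)(y,\vartheta+\omega t)\,dt .$$
Then $\{\omega\cdot y,\chi\}=\bar F-F$ and $\|\chi\|\le t_*\|F\|$. If $\Psi^t$ is the flow of $\chi$, composition with $\Psi^1$ replaces $E$ by $E+\bar F$ and $F$ by
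$$F_+=\int_0^1\{E+tF+(1-t)\bar F,\chi\}\circ\Psi^t\,dt .$$
Shrink the two radii of the domain by $\Gamma/N$ and $1/N$. For large $\rho_*$, Cauchy's estimates give
$$\|F_+\|\le CN^2\Gamma t_*\|F\|\le\|F\|/2.$$
The displacement is $O(Nt_*\|F\|)$, which is much smaller than either margin.

After $N$ such steps, $\|F\|\le Cs^{-2}$. Express the final $E/\Gamma^2$ in the original variables $(y,\vartheta)$ and call it $E_*$. On the real set $|y-\omega|\le\Gamma$, its derivatives of order at most two are bounded, and
$$E_*=\frac{|y-\omega|^2}{2\Gamma^2}+O(1/\Gamma),\qquad\{E_*,\tilde H\}=O(s^{-2}).$$

**Proof of Lemma 3.** By (18) and Itô's formula, $E_*$ has drift $O(1/s+\varepsilon)$ and quadratic variation $O(\varepsilon)$. It starts near or below $1/32$, and is near $1/2$ when $|y-\omega|=\Gamma$.

For the weak group, $(1+|v_{\mathcal G_0}|^2)^{1/2}$ has drift $O(1/\rho_*+\varepsilon)$ and quadratic variation $O(\varepsilon)$, because $b_{\mathcal G_0}$ preserves the norm.

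Stop when any of these functions has changed by $1/4$. For large $\rho_*$ and small $\varepsilon$, the exponential martingale inequality shows that stopping before $z=1$ has negligible probability. Until the stopping time, the path lies in
$$\Omega(x)=\big\{|r_j-\rho_j|\le C\log^Cs_i\ \ (j\in\mathcal G_i,\ i\ge1),\quad|\psi_{\mathcal G_0}|\le|x_{\mathcal G_0}|+3\big\}.$$
Fix $\rho_*$ so large that the unit neighborhood of this set lies in $\mathcal U$. ∎

### B. The entropy bound for arbitrary inputs

**Evolution of the Fisher matrix.** Let $|x|\le1/\varepsilon$ and $\Omega=\Omega(x)$. On functions of $(\psi,\xi)\in\mathbb C^n\times\mathbb C^n$, define
$$\mathcal L=b\cdot\nabla+((\nabla b)\xi)\cdot\nabla_\xi+\kappa\Delta,$$
where $\nabla$ and $\Delta$ act on $\psi$. For a function $F(\psi)$, put $\delta F=\nabla F\cdot\xi$. Then $\mathcal L\,\delta F=\delta\,\mathcal LF$.

In expectations we always substitute $\psi=\psi_z$ and $\xi=-\frac i2\nabla\log f_z$. With this substitution $\delta F=\{\log f_z,F\}$. In particular, $\delta u_j=\partial_{\varphi_j}\log f_z$.

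Direct differentiation shows that the matrix $\mathsf M=\nabla f\,\nabla f^T/f$ satisfies
$$(\partial_z+b\cdot\nabla-\kappa\Delta)\mathsf M=-(\nabla b)^T\mathsf M-\mathsf M\nabla b-2\kappa f\,(\nabla^2\log f)^2 .$$
Since $b$ is Hamiltonian, multiplication by $-i/2$ converts the adjoint linearized equation into the linearized equation. So if $\mathcal B(z,\psi,\xi)$ is a nonnegative quadratic form in $\xi$, smooth and compactly supported in $\psi$, then
$$\frac d{dz}\mathbb E\,\mathcal B\le\mathbb E(\partial_z+\mathcal L)\mathcal B.\tag{19}$$

Call $M(\psi,\xi)$ *controlled* if, whenever $1/4\le z_0<z_0+\ell\le z_1\le1$,
$$\varepsilon\int_{z_0+\ell}^{z_1}\mathbb E[M^21_\Omega]\,dz\le C\ell^{-C}\big(1+h(z_1)-h(z_0)\big).$$
By (8), $|\xi|$ is controlled.

**Lemma 7.** *Let $\theta(\psi)\ge0$ be smooth on the unit neighborhood of $\Omega$. Let $\alpha,\beta$ be linear forms in $\xi$, with coefficients smooth near the support of $\theta$. Assume these functions and their first two derivatives are bounded by powers of $1/\varepsilon$. Suppose that*
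$$\theta+|\mathcal L\theta|\le C,\qquad\kappa|\nabla\theta|^2\le C\theta,$$
*and that, where $\theta>0$,*
$$|\beta|+\theta|\mathcal L\beta-\alpha|+\theta^2|\mathcal L\alpha|+\sqrt{\kappa\theta}\,|\nabla\beta|+\sqrt{\kappa\theta^3}\,|\nabla\alpha|\le M.\tag{20}$$
*If $M$ is controlled, then so is $\theta|\alpha|$.*

*Proof.* For a small constant $c_0$, put $\tau=c_0(z-z_0)\theta$ and
$$\mathcal B=\tau^3\alpha^2-\tau^2\alpha\beta+\tau\beta^2\ge0.$$
With $\dot\tau=(\partial_z+\mathcal L)\tau=O(c_0)$, the first-order terms in the chain rule for $(\partial_z+\mathcal L)\mathcal B$ are
$$(2\tau^3\alpha-\tau^2\beta)\mathcal L\alpha+(2\tau\beta-\tau^2\alpha)\mathcal L\beta+\dot\tau(3\tau^2\alpha^2-2\tau\alpha\beta+\beta^2).$$
By (20), their sum is at most $-(1-Cc_0)\tau^2\alpha^2+C\tau|\alpha|M+CM^2$.

For the second-order terms, use
$$\kappa|\nabla\tau|^2\le Cc_0\tau,\qquad\kappa|\nabla\alpha|^2\le M^2/\tau^3,\qquad\kappa|\nabla\beta|^2\le M^2/\tau.$$
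They contribute at most $Cc_0\tau^2\alpha^2+C\tau|\alpha|M+CM^2$. Thus, for small $c_0$,
$$(\partial_z+\mathcal L)\mathcal B\le-\tfrac12\tau^2\alpha^2+CM^2$$
almost everywhere.

Multiply $\mathcal B$ by a cutoff equal to 1 on $\Omega$, and integrate (19) from $z_0$ to $z_1$. The form vanishes at $z_0$ and is nonnegative at $z_1$. Terms outside $\Omega$ are negligible. Hence
$$\int_{z_0+\ell}^{z_1}\mathbb E[\theta^2\alpha^21_\Omega]\,dz\le C\ell^{-2}\Big(1+\int_{z_0}^{z_1}\mathbb E[M^21_\Omega]\,dz\Big).$$
Apply this with $z_0+\ell/2$ and $\ell/2$ in place of $z_0$ and $\ell$. ∎

**Single phases.** Fix a strong group $\mathcal G$. The relations (18) also hold with $\mathcal L$ in place of the prime. Take
$$\theta=1/s,\qquad\alpha=s^2\delta y_j,\qquad\beta=s\,\delta\vartheta_j.$$
Then $\beta$, $\nabla\beta$ and $\mathcal L\beta-\alpha$ are $O(|\xi|)$. Also $\mathcal L\alpha=O(s^2|\xi|)$ and $\nabla\alpha=O(s|\xi|)$. So (20) holds with $M=C|\xi|$, and
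$$W=|\xi|+s|\delta y|$$
is controlled. Since $s\,\delta y_j=\delta u_j+O(|\xi|/s)$, each $|\delta u_j|$ with $j\in\mathcal G$ is controlled.

**Rotation across a gap.** For a nonempty proper subset $A\subset\mathcal G$, put
$$g=\min_Ay_j-\max_{\mathcal G\setminus A}y_l.$$
Let $\hat g_A$ be the mollification in $y\in\mathbb R^d$, at scale $1/10$, of $\min((g-2)_+,\varepsilon^{-1/2})$. It has the following properties:

- It is nonnegative with bounded first and second derivatives, so $|\nabla_y\hat g_A|^2\le C\hat g_A$.
- On its support in $\mathcal U$, we have $3/2\le g\le Cs$ and $\hat g_A\le\min(g,\varepsilon^{-1/2})$.
- Everywhere, $\hat g_A\ge\min(g,\varepsilon^{-1/2})-3$.

By (18), $\theta=\hat g_A/s$ is admissible in Lemma 7.

Write $y_{jl}=y_j-y_l$ and $V_{jl}=2s^{-2}\operatorname{Re}(D_{jl}\bar v_jv_l)$. With sums over $j\in A$ and $l\in\mathcal G\setminus A$, set
$$S=\sum_jy_j+\sum_{j,l}\frac{V_{jl}}{y_{jl}},\qquad\alpha=s^2\delta S,\qquad\beta=s\sum_j\delta\vartheta_j .$$
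In $\mathcal L\sum_jy_j$, the couplings inside $A$ cancel. By (18),
$$\mathcal L\sum_jy_j=-s\sum_{j,l}\partial_{\vartheta_j}V_{jl}+\Sigma^{-1},\qquad\mathcal LV_{jl}=s\,y_{jl}\,\partial_{\vartheta_j}V_{jl}+\Sigma^0.$$
The leading terms cancel in $\mathcal LS$, and we obtain
$$\mathcal LS=\Sigma^{-1}+\sum_{j,l}\Big(\frac{\Sigma^0}{y_{jl}}+\frac{\Sigma^1}{y_{jl}^2}+\frac{\Sigma^0}{y_{jl}^3}\Big),\qquad\mathcal L\sum_j\vartheta_j-sS=\Sigma^0+\sum_{j,l}\frac{\Sigma^1}{y_{jl}} .$$

For $F\in\Sigma^k$ and $q\ge0$, we have $|\delta(Fy_{jl}^{-q})|\le Cs^{k-1}g^{-q}W$ on the support of $\theta$. It follows that
$$|\mathcal L\alpha|\le\frac{Cs^2W}{g^2},\qquad|\mathcal L\beta-\alpha|\le\frac{CsW}g,\qquad|\nabla\alpha|\le CsW,\qquad|\beta|+|\nabla\beta|\le CW.$$
Moreover $\kappa\theta^3s^2\le C\kappa\hat g_A^2\le C$. So (20) holds with $M=CW$. Since $\theta\alpha=\hat g_A\sum_j\delta u_j+O(W)$,
$$(1+\hat g_A)\Big|\sum_{j\in A}\delta u_j\Big|\quad\text{is controlled.}\tag{21}$$
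For $A=\mathcal G$, the same proof applies with $g=s$, $\hat g_A=\min(s,\varepsilon^{-1/2})$ and empty sums over $l$.

**From derivatives to entropy.** Suppose the $k$-th largest component of $\psi$ lies in a strong group. Let $A_k$ consist of the members of that group among the $k$ largest components. In $\mathcal U$, the ordering respects the groups.

We have $\hat d_k\le C(1+\hat g_{A_k})$. Indeed, $g\ge d_k-O(1/s)$ if $A_k$ is a proper subset, and $d_k\le Cs$ otherwise. Put $\partial_k=\sum_{j\in A_k}\partial_{\varphi_j}$ and
$$J^*=J+\sum_k\mathbb E\big[\hat d_k^{\,2}(\partial_k\log f_z)^21_\Omega\big].$$
By (21), $J^*$ obeys the integral bound in the definition of a controlled quantity.

A density $f$ on a line, or on a circle of length at least 1, satisfies $\sup f\le1+\int|f'|$. Joint entropy is at least the sum of the entropies of each coordinate given all the others. By Jensen's inequality, a density on a product of such spaces therefore has entropy at least
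$$-\sum_{\text{coordinates }a}\log\big(1+\mathbb E|\partial_a\log f|\big).\tag{22}$$

Localize $f_z$ to the unit neighborhood of $\Omega$. Use polar coordinates for the strong samples and Cartesian coordinates for the weak ones. By (22), the nonangular coordinates have entropy at least $-\log(C(1+\sqrt J))$ per coordinate.

Given these coordinates, the sets $A_k$ and the numbers $\hat d_k$ are fixed. The $\partial_k$ are then coordinate fields for a unimodular change of angles. By (22), the angles have conditional entropy at least $-\sum_k\log(1+\sigma_k)$, where $\sigma_k$ is the conditional mean of $|\partial_k\log f_z|$. Since $\sqrt\varepsilon\,\hat d_k\le1$,
$$1+\sigma_k\le\frac{1+\sqrt\varepsilon\,\hat d_k\sigma_k}{\sqrt\varepsilon\,\hat d_k}.$$

Add the polar Jacobian term $\mathbb E\sum\log r_j$, summed over the strong samples, and apply Jensen's inequality. The factors of $w$ for weak samples are bounded above and below. We obtain
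$$a(z):=n\log\varepsilon-h(z)-\mathbb E\log w(\psi_z)\le C\log(2+\varepsilon J^*(z)).\tag{23}$$

**Lemma 8.** *Let $a_0$ be finite and nonincreasing on $[1/4,1/2]$. Suppose that, whenever $1/4\le z_0<z_0+\ell\le z_1\le1/2$,*
$$\int_{z_0+\ell}^{z_1}e^{a_0/C}dz\le C\ell^{-C}\big(1+a_0(z_0)-a_0(z_1)\big).$$
*Then $a_0(1/2)$ is bounded above in terms of $C$ alone.*

*Proof.* If $a_0(z_1)\ge M$ and $M$ is large, the choice $\ell=1/M$, $z_0=z_1-2\ell$ forces $a_0(z_0)\ge2M$. Iterate from $z_1=1/2$. The total step length is at most $4/M<1/4$, so we would get $a_0(1/4)=\infty$. ∎

**Proof of Lemma 4.** Put $a_0=n\log\varepsilon-h-\max_\Omega\log w$ and $T=1+\operatorname{osc}(x)$. Then $a_0-1\le a\le a_0+T$. By (23) and the bound on $J^*$,
$$\int_{z_0+\ell}^{z_1}e^{a/C}dz\le C\ell^{-C}\big(1+a_0(z_0)-a_0(z_1)\big).\tag{24}$$
Lemma 8 gives $a_0(1/2)\le C$.

If $a_0(3/4)<-T$, then $a\le0$ on $[3/4,1]$ and we are done. Otherwise let $z_1$ be the last point of $[3/4,1]$ with $a_0\ge-T$. Apply (24) with $z_0=1/2$ and $\ell=1/4$, and use $a\le0$ beyond $z_1$. This gives $\int_{3/4}^1e^{a/C}dz\le CT$. Jensen's inequality completes the proof. ∎

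### C. The entropy for separated inputs

We prove Lemma 5. Constants may now depend on $\nu$. For large $K$ there is no weak group, since $\rho_n\ge K$.

Let $\mathcal S(a)$ be the class of functions whose derivatives of each order, including zero, in $(r,\varphi)$ are $O(a)$ on the box $|r_j-\rho_j|\le3$. We make boundedly many transformations. Each has displacement in $\mathcal S(1/K)$, preserves these classes, and shrinks the box by $O(1/K)$.

**Normal form.** Each generator and each new remainder in Lemma 6 lies in $\Sigma_i^0$ and involves only amplitudes $O(s_i)$. It therefore lies in $\mathcal S(1)$. After those transformations, up to a constant,
$$H=H_0+\sum_kF_k,\qquad F_k\in\mathcal S(\rho_k^2),$$
where $F_k$ depends only on samples $1,\dots,k$. Specifically, $F_k$ consists of $D_{kk}(u_k-\rho_k^2)$ and the couplings of $k$ to earlier members of its group. The remainders are included in $F_n$. The angular mean of $F_k$ lies in $\mathcal S(\rho_k^2/K)$.

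For $\mu\in\mathbb Z^n$, we have $\mu\cdot u=\sum_k(\mu_1+\dots+\mu_k)\Delta_k$. Suppose $0<|\mu|_1\le\sqrt K$, and let $j$ be the first index with $\mu_j\ne0$. By separation, the largest $\Delta_k$ with a nonzero coefficient dominates this sum. Hence, on the box,
$$|\mu\cdot u|\ge\Delta_j/2\ge cK\rho_j.\tag{25}$$

We remove the angular dependence of $F_1,\dots,F_n$ in this order. Suppose that at stage $k$ the part still to be treated is $E\in\mathcal S(\rho_k^2K^{-t})$, with Fourier coefficients $E_\mu$. Initially $t=0$. Retain its mean, and apply the time-one flow of
$$\chi=\sum_{0<|\mu|_1\le\sqrt K}\frac{E_\mu(r)e^{i\mu\cdot\varphi}}{i\,\mu\cdot u}.$$
By (25), for $l\le k$,
$$\chi\in\mathcal S(\rho_kK^{-t-1}),\qquad\partial_{\varphi_l}\chi\in\mathcal S(\rho_k^2K^{-t-1}/\rho_l).$$
The flow involves only samples $1,\dots,k$. Its displacement lies in $\mathcal S(K^{-t-1})$, and that of $r_l$ lies in $\mathcal S(\rho_k^2K^{-t-1}/\rho_l^2)$.

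The bracket $\{H_0,\chi\}$ cancels the selected harmonics. What remains of $E-E_0$, including its Fourier tail, lies in $\mathcal S(\rho_k^2K^{-t-1})$.

A mean retained at a stage $j\le k$ lies in $\mathcal S(\rho_j^2)$ and depends only on $r_1,\dots,r_j$. By the bound on the radial displacements, its change also lies in $\mathcal S(\rho_k^2K^{-t-1})$. We add this change to the new $E$. Each later $F_j$ changes by $\mathcal S(\rho_j^2/K)$ and still depends only on samples $1,\dots,j$.

Since $\rho_1^2\le K^{1/\nu}$, after boundedly many steps $E\in\mathcal S(\rho_1^{-3})$. We set it aside and go to the next stage.

In the end we have coordinates $(R,\Theta)=(r,\varphi)+\mathcal S(1/K)$, with $(R_j^2,\Theta_j)$ canonical, in which
$$H=\tfrac12\sum_j R_j^4+\sum_k\bar F_k(R_1,\dots,R_k)+\mathcal S(\rho_1^{-3}),\qquad\bar F_k\in\mathcal S(\rho_k^2/K).$$
Let $\omega_j$ be the derivative of the first two terms with respect to $R_j^2$. Then
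$$R_j'\in\mathcal S(\rho_1^{-3}),\qquad\Theta_j'=\omega_j(R)+\mathcal S(\rho_1^{-3}),\qquad\omega_j=R_j^2+\mathcal S(\rho_j/K).\tag{26}$$

**Gaussian limit.** Under (2), $R_j$ has drift $o(1)$ and quadratic variation $O(\varepsilon)$. The path therefore leaves the box $|r_j-\rho_j|\le1$ with negligible probability. From now on, use this box as $\Omega$, and localize to its unit neighborhood.

Let $(R^0,\Theta^0)$ be the noiseless solution. With continuously lifted angles, put
$$U_j=\frac{R_j-R_j^0}{\sqrt\varepsilon},\qquad V_j=\frac{\Theta_j-\Theta_j^0}{\sqrt\varepsilon\,\rho_j}.$$
Subtract the noiseless equations and apply the mean value theorem to (26). Until the exit time, Itô's formula gives
$$dU_j=\big(2^{-1/2}\nabla r_j+o(1)\big)\cdot dB+o(1)(1+|U|+|V|)\,dz,$$
$$dV_j=2U_j\,dz+o(1)\cdot dB+o(1)(1+|U|+|V|)\,dz,$$
where the $o(1)$ bounds are deterministic.

The integrals $\tilde B_j=\int\nabla r_j\cdot dB$ are independent Brownian motions. By Gronwall's inequality, uniformly in $z\le1$, the pair $(U_j,V_j)$ is within $o(1)$ in $L^2$ of
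$$\Big(\tilde B_j(z)/\sqrt2,\ \sqrt2\int_0^z\tilde B_j\,dt\Big).$$
This Gaussian pair has covariance determinant $z^4/12$, and hence entropy $\log(\pi ez^2/\sqrt3)$.

Now reduce $V_j$ to its centered representative modulo $2\pi/(\sqrt\varepsilon\rho_j)$. The period tends to infinity, so the $L^2$ approximation persists. The volume element is
$$d\psi=(1+o(1))\prod_j\varepsilon\rho_j^2\,dU_j\,dV_j.$$
The maximum-entropy bound gives
$$h(1)\le h_*+o(1),\qquad h_*:=n\log(\pi e\varepsilon)+\sum_j\log(\rho_j^2/\sqrt3).\tag{27}$$

**Fisher information.** By Appendix B, $W_0=|\xi|+\sum_l|\delta u_l|$ is controlled. It dominates the derivatives of $\log f_z$ in $(r,\varphi)$, and hence those in $(R,\Theta)$.

Since the new variables are canonical,
$$\delta(R_k^2)=\partial_{\Theta_k}\log f_z,\qquad\delta\Theta_k=-(2R_k)^{-1}\partial_{R_k}\log f_z .$$
Also $\delta\omega_j=\sum_kc_{jk}\,\delta(R_k^2)$, where $c_{jk}=\partial\omega_j/\partial(R_k^2)$ is symmetric. By (26) and symmetry, $c_{jk}-1_{j=k}$ lies in both $\mathcal S(\rho_j/(K\rho_k))$ and $\mathcal S(\rho_k/(K\rho_j))$.

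It follows that $\delta\omega_j$ and $\rho_j\delta\Theta_j$ are combinations of the linear forms representing $\partial_{r_l}\log f_z$ and $\partial_{\varphi_l}\log f_z$, with coefficients in $\mathcal S(1)$. These combinations and their first two derivatives in $\psi$, at fixed $\xi$, are $O(W_0)$.

Take $\theta=1$, $\alpha=\rho_j\delta\omega_j$ and $\beta=\rho_j\delta\Theta_j$. For $F\in\mathcal S(a)$ we have $\delta F=O(aW_0)$. So (26) gives
$$|\mathcal L\alpha|+|\mathcal L\beta-\alpha|\le C(\rho_1^{-1}+\varepsilon\rho_1)W_0,\qquad|\beta|+|\nabla\beta|\le CW_0,\qquad|\nabla\alpha|\le C\rho_1W_0 .$$
As $\varepsilon\rho_1^2\le1$, Lemma 7 shows that each $\rho_j|\delta\omega_j|$ is controlled. Furthermore,
$$\rho_j\delta\omega_j=\rho_j\delta(R_j^2)+O(1/K)\sum_k\rho_k|\delta(R_k^2)| .$$
Hence each $\rho_j|\partial_{\Theta_j}\log f_z|$ is controlled. The Fisher information $\tilde J$ of the localized law of $(U,V)$ therefore satisfies
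$$\int_{z_0+\ell}^{z_1}\tilde J\,dz\le C\ell^{-C}\big(1+h(z_1)-h(z_0)\big).\tag{28}$$

**Lower bound.** By (22), $h_*-h(z)\le C\log(2+\tilde J(z))$. Lemma 8, applied to $a_0=h_*-h$, gives $h(1/2)\ge h_*-C$. Together with (27) and (28), this yields $\int_{3/4}^1\tilde J\,dz\le C$.

For fixed $0<t<1/4$, choose $z\in[1-t,1]$ with $\tilde J(z)\le C/t$. Lemma 1, applied along subsequences on which $z$ converges, gives
$$h(1)\ge h(z)\ge h_*+2n\log(1-t)-o(1).$$
Let $t\to0$. With (27), this proves Lemma 5. ∎
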